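# PAC-Bayesian Bounds for Deep Gaussian Processes with Gaussian Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Föll and Steinwart derived PAC-Bayesian risk bounds and a consistency result for variational Deep Gaussian Processes (DGPs), assuming a fixed design, fixed hyperparameters and i.i.d. Gaussian observations. We give a short, self-contained proof in the same setting. One affine substitution turns the exponentiated generalization gap into a ratio of densities, and the inequalities of Markov and Jensen finish the argument. The resulting bound needs no Lipschitz or boundedness condition. It gives the published bounds, with their constants, under the quadratic-form estimate on which the published proof relies. Bounded predictors alone do not imply that estimate, and an example shows that the published constant can then fail. For bounded predictors we prove the bounds with a corrected constant and the same rate. We also show by Cauchy–Schwarz that the generalization gap of the variational posterior is of order $N^{-1/2}$ in probability, with finite fourth moments in place of Gaussian data.

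**Keywords:** PAC-Bayesian theory, Deep Gaussian Processes, Variational inference, Change of variables, Consistency

## 1. Introduction

Deep Gaussian Processes are usually trained by maximizing a variational lower bound on the marginal likelihood. PAC-Bayesian theory (McAllester, 1999; Catoni, 2007) relates this objective to the risk on new data. Föll and Steinwart (2019), FS for short, made the relation explicit for several DGP models. Their main result is a single estimate, stated at two temperatures as their Theorems 2 and 3. The first bounds the risk through the variational objective. The second bounds the generalization gap by a term of order $N^{-1/2}$, where $N$ is the number of repeated observations of a fixed design.

Their proof starts from a general theorem of Alquier et al. (2016) and computes the risk layer by layer from the statistics of the DGP. It then applies the formula for the moment generating function of a Gaussian quadratic form. This leaves an exponential integral over the prior, which a Lipschitz condition and a bounded input space are used to remove. The calculation is repeated for $N$ observations, and consistency follows from a limit over eigenvalues.

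In this paper we use only that the loss is quadratic and the data are Gaussian. The proof consists of one substitution, Markov's inequality and Jensen's inequality. It quotes neither a PAC-Bayesian theorem nor a formula for quadratic forms. The statistics of the DGP never appear, and no prior integral has to be estimated.

One constant of FS has to be qualified. Their proof bounds a quadratic form on a box by its value at the all-positive corner. Whenever this step is valid, we obtain their inequalities exactly as printed. In general the worst corner must be used, and Section 5.1 shows that the printed inequalities can otherwise be false. The oracle-type inequality and the covering-number extension of FS are separate results, which we do not treat.

## 2. Related Work on PAC-Bayesian bounds for quadratic losses

Germain et al. (2016) linked PAC-Bayesian bounds to the marginal likelihood and treated Gaussian linear regression. Shalaeva et al. (2020) sharpened their bound with the chi-squared moment generating function. Guo et al. (2025) covered correlated outputs by reducing to noncentral chi-squared variables. Like FS, these works start from Alquier et al. (2016) and must control an exponential moment under the prior.

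The way around that moment is due to Zhang (2006, Theorem 2.1 with $\alpha=\beta=1$): normalize for each parameter first, and integrate over the prior afterwards. Casado et al. (2024) develop this idea further. The second half of our proof is Zhang's argument, written out. The first half is the classical completion of a square, and the moment generating function it yields is known (Mathai and Provost, 1992, Section 3.2). Replacing exponential moments by ordinary ones, as in our consistency proof, is in the spirit of Alquier and Guedj (2018).

None of these tools is new. Our contribution is the short derivation, the correction, and a consistency proof without change of measure. We know of no other proof of the FS bounds.

## 3. PAC-Bayesian Setting: Notation and Definitions

Let $y^1,\dots,y^N$ be i.i.d. copies of a random vector $y\in\mathbb R^n$ with mean $\mu$ and covariance $C$. For a loss $\ell$ and a parameter $\theta$, the risk and the empirical risk are

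$$
\mathcal R(\theta)=\mathbf E\,\ell(\theta,y),\qquad \mathcal R_N(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,y^i).
$$

We write $\mathbf E$ for expectation over the data and $\mathbf E_Q$ for expectation over $\theta\sim Q$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\mathbf 1$ is the vector of ones.

The prior $P$ is fixed before the sample is drawn. We call $Q$ *admissible* if $\mathrm{KL}(Q\|P)$ and $\mathbf E_Q\mathcal R$ are finite. For such $Q$, the generalization gap and the variational lower bound are

$$
\Delta(Q)=\mathbf E_Q[\mathcal R-\mathcal R_N],\qquad \mathrm{ELBO}(Q)=-N\,\mathbf E_Q\mathcal R_N-\mathrm{KL}(Q\|P).
$$

The latter is $\mathcal L_{\mathrm{REV}}$ in Equation (5) of FS.

Let $\mathcal G$ be a fixed nonempty family of admissible distributions. For $\lambda>0$, the variational posterior $Q_\lambda$ minimizes $\mathbf E_Q\mathcal R_N+\mathrm{KL}(Q\|P)/\lambda$ over $\mathcal G$. As in FS, we assume that it exists, and *consistency* means that the gap tends to zero in probability.

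## 4. The Deep Gaussian Process models

The models have $L+1$ layers and are observed at $K$ fixed states. The parameter $\theta$ collects the weights, the spectral points and the layer inputs. Given $\theta$, layer $l$ has a mean $f^{(l)}(\theta)\in\mathbb R^K$ and a Gaussian likelihood with variance $\sigma_l^2$. The $\sigma_l$ and all other hyperparameters are fixed independently of the sample. The negative log likelihood of the layer outputs $h^{(1)},\dots,h^{(L+1)}$ is

$$
\sum_{l=1}^{L+1}\frac{\|h^{(l)}-f^{(l)}(\theta)\|^2}{2\sigma_l^2}+\text{const};
$$

see Equation (9) of FS. In the sparse spectrum model of Föll et al. (2019), $f^{(l)}=\Phi^{(l)}a^{(l)}$ with cosine features $\Phi^{(l)}$ and Gaussian weights $a^{(l)}$. We never use the form of $f^{(l)}$, so the other models of FS need no separate treatment.

For the data, FS take the $h^{(l)}$ to be independent Gaussian vectors with means $\mu^{(l)}$ and covariances $\Sigma_l=\mathbf{Cov}[h^{(l)}]$. This is their assumption (A4), which is introduced in their Appendix C and defines the constants of their theorems.

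We stack the vectors $h^{(l)}/\sigma_l$ into $y$ and the vectors $f^{(l)}(\theta)/\sigma_l$ into $f_\theta$. Then $n=K(L+1)$, and $C$ is block diagonal with blocks $\Sigma_l/\sigma_l^2$. We call $d_\theta=\mu-f_\theta$ the *residual*.

## 5. Empirical Bounds and Consistency for DGPs

We use the following assumptions.

**Assumption 1 (H1) [Quadratic loss].** $\ell(\theta,y)=\frac12\|y-f_\theta\|^2+c(\theta)$, where $f$ and $c$ are measurable and $c$ is bounded below.

**Assumption 2 (H2) [Gaussian data].** $y\sim\mathcal N(\mu,C)$, where $C$ is any positive semidefinite matrix.

**Assumption 3 (H3) [Bounded residuals].** There is a vector $\beta\in[0,\infty)^n$ such that $|d_{\theta,j}|\le\beta_j$ for all $j$ and $P$-almost all $\theta$.

The models of Section 4 satisfy (H1) and (H2) with constant $c$. If the hidden outputs are instead counted as part of $\theta$, their terms move into $c(\theta)$ and both assumptions still hold.

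Assumption (H3) is the boundedness that FS draw from their Lipschitz condition and bounded input space. In their notation, block $l$ of $\beta$ is $(b_l/\sigma_l)\mathbf 1$ with $b_l=\mathbf S^{(l)}/\delta$. Under (H3) with constant $c$, every $Q$ with finite divergence is admissible.

All our results start from one identity. Put

$$
\varepsilon_i=y^i-\mu,\qquad \bar\varepsilon=\frac1N\sum_i\varepsilon_i,\qquad U=\frac12\Big(\operatorname{tr}C-\frac1N\sum_i\|\varepsilon_i\|^2\Big),
$$

and define the random affine function

$$
G(d)=U-\langle\bar\varepsilon,d\rangle,\qquad d\in\mathbb R^n. \tag{1}
$$

Under (H1), expand $\|y^i-f_\theta\|^2=\|\varepsilon_i+d_\theta\|^2$. The terms $\frac12\|d_\theta\|^2$ and $c(\theta)$ occur in both risks and cancel. Therefore

$$
\mathcal R(\theta)-\mathcal R_N(\theta)=G(d_\theta),\qquad \Delta(Q)=G(\mathbf E_Qd_\theta). \tag{2}
$$

For a temperature $\lambda$, set $t=\lambda/N$, $M_t=C(I+tC)^{-1}$ and

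$$
\Lambda_\lambda(d)=\frac\lambda2\operatorname{tr}C-\frac N2\log\det(I+tC)+\frac{\lambda^2}{2N}\,d^{T}M_td. \tag{3}
$$

We can now state the general bound (proof in Appendix A).

**Theorem 1. (Empirical Bound)** *Assume (H1) and (H2). Let $\tau\in(0,1]$, and let $\lambda\in\mathbb R$ be such that $I+tC$ is positive definite, as it is for every $\lambda>0$. With probability at least $1-\tau$, all admissible $Q$ satisfy*

$$
\lambda\,\Delta(Q)\le \mathrm{KL}(Q\|P)+\log\frac1\tau+\mathbf E_Q\Lambda_\lambda(d_\theta).
$$

Negative values of $\lambda$ bound the gap from below. For $\lambda>0$, the constant $\mathcal L(\lambda)$ in Equation (18) of FS is exactly $\Lambda_\lambda(\beta)$. Indeed, written out by blocks,

$$
\mathcal L(\lambda)=\Lambda_\lambda(\beta)=\sum_{l=1}^{L+1}\left[\frac{\lambda\operatorname{tr}\Sigma_l}{2\sigma_l^2}-\frac N2\log\det\Big(I+\frac{\lambda\Sigma_l}{N\sigma_l^2}\Big)+\frac{\lambda^2b_l^2}{2N\sigma_l^4}\mathbf 1^T\Sigma_l\Big(I+\frac{\lambda\Sigma_l}{N\sigma_l^2}\Big)^{-1}\mathbf 1\right].
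$$

FS reach this value by replacing the residual with $\beta$ inside the quadratic form, that is, by the estimate

$$
d_\theta^TM_td_\theta\le\beta^TM_t\beta\qquad\text{for $P$-almost all }\theta. \tag{4}
$$

If only (H3) is known, the appropriate constant is

$$
\mathcal L^+(\lambda)=\max_{s\in\{-1,1\}^n}\Lambda_\lambda\big((s_j\beta_j)_{j=1}^n\big).
$$

The two constants agree whenever $M_t$ has nonnegative entries, for example when $C$ is diagonal. The next statement covers both (proof in Appendix A).

**Theorem 2. (Empirical Bounds 1 and 2 for DGPs)** *Assume (H1) and (H2), and let $\tau\in(0,1]$. For $\lambda\in\{N,\sqrt N\}$, take either*

- *$\mathcal B(\lambda)=\mathcal L(\lambda)$, if (4) holds at this $\lambda$; or*
- *$\mathcal B(\lambda)=\mathcal L^+(\lambda)$, if (H3) holds.*

*Then each of the following holds with probability at least $1-\tau$, simultaneously for all admissible $Q$, and in particular for $Q_\lambda$:*

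$$
\mathbf E_Q\mathcal R\le\frac{\mathcal B(N)}N-\frac{\log\big(e^{\mathrm{ELBO}(Q)}\,\tau\big)}N, \tag{5}
$$

$$
\Delta(Q)\le\frac{\mathrm{KL}(Q\|P)+\log\frac1\tau+\mathcal B(\sqrt N)}{\sqrt N}. \tag{6}
$$

*Moreover, $\mathcal B(\sqrt N)\le\frac14\operatorname{tr}(C^2)+\frac12\|C\|\,\|\beta\|^2$ for every $N$. For fixed $Q$ and $\tau$, the right-hand side of (6) is therefore $\mathcal O(N^{-1/2})$.*

With $\mathcal B=\mathcal L$, inequalities (5) and (6) are those of Theorems 2 and 3 of FS.

A Gaussian prior on the weights makes $\Phi^{(l)}a^{(l)}$ unbounded unless the features vanish, so it violates (H3). Theorem 1 still applies. Since cosine features are bounded, its last term is finite for every Gaussian variational distribution of the sparse spectrum model.

Consistency can be read off from (2) directly (proof in Appendix B). This also gives the rate for the data-dependent posteriors, whose divergence from $P$ may grow with $N$.

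**Theorem 3. (Consistency)** *Assume (H1) and $\mathbf E\|y\|^4<\infty$. Let $\tau\in(0,1]$ and $V=\frac14\mathbf{Var}(\|y-\mu\|^2)+\operatorname{tr}C$. With probability at least $1-\tau$, all admissible $Q$ satisfy*

$$
|\Delta(Q)|\le\sqrt{\frac{V\,\big(1+\|\mathbf E_Qd_\theta\|^2\big)}{N\tau}}.
$$

*On the same event, $|\Delta(Q_\lambda)|\le\kappa/\sqrt N$ for all $\lambda\ge1$, where $\kappa$ depends on $\tau$, the model, the data distribution and $\mathcal G$, but not on $N$ or $\lambda$. In particular, $Q_{\sqrt N}$ and $Q_N$ are both consistent.*

### 5.1 Necessity of the correction

The following result is not needed for the theorems above. It shows that no proof can replace $\mathcal L^+$ by $\mathcal L$ under (H1)–(H3) alone (proof in Appendix C).

**Proposition 4. (Sharpness of the quadratic term)** *Fix $N$, $\lambda>0$, $C$, $v\in\mathbb R^n$, $r\in\mathbb R$ and $\gamma<v^TM_tv$. For each $b>0$, take a model satisfying (H1) and (H2), with covariance $C$ and an admissible prior such that $\mathbf E_Pd_\theta=bv$. Then for every sufficiently large $b$ there is a $\tau\in(0,1)$ for which*

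$$
\lambda\,\Delta(P)\le\log\frac1\tau+r+\frac{\lambda^2}{2N}\gamma b^2
$$

*fails with probability greater than $\tau$.*

For an example, take one layer with $K=2$, $\sigma_1=1$ and a single deterministic feature vector $v=(1,-1)^T$. Let

$$
f_\theta=\theta v,\qquad \mu=bv,\qquad C=I+\tfrac13vv^T.
$$

This $C$ is the predictive covariance that FS prescribe for this feature. It has eigenvalue $1$ on $\mathbf 1$ and eigenvalue $5/3$ on $v$, so for every $t>0$

$$
\mathbf 1^TM_t\mathbf 1=\frac2{1+t}<\frac{10}{3+5t}=v^TM_tv.
$$

Choose $\gamma$ strictly between these values, and let $P$ be the standard normal law truncated to $[-1,1]$. Then $\mathbf E_Pd_\theta=bv$, and (H3) holds with $\beta=(b+1)\mathbf 1$. For large $b$,

$$
\mathcal L(\lambda)\le\Lambda_\lambda(0)+\frac{\lambda^2}{2N}\gamma b^2 .
$$

By Proposition 4, for every $N$, each of the claims (5) and (6) with $\mathcal B=\mathcal L$ is false at $Q=P$ for suitable $b$ and $\tau$.

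The untruncated normal prior has the same mean function and gives the same conclusion. Hence the printed constant also fails if the boundedness condition of FS is read as a condition on mean functions only.

## 6. Conclusion

For a fixed design and a Gaussian likelihood with fixed hyperparameters, the generalization gap of a DGP is affine in its predictor. With Gaussian data, one substitution then yields the empirical bounds of FS. They hold with the printed constant under (4), and with the constant $\mathcal L^+$ under bounded residuals. The three terms of the constant are the mean of the squared noise, the Jacobian of the substitution and the squared length of its shift. Consistency of the variational posteriors needs only the affine form and finite fourth moments.

# Appendix

Appendix A contains the whole proof of the main result. Appendix B proves consistency, and Appendix C proves that the correction is necessary.

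## A. Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** We may write $\varepsilon_i=C^{1/2}z_i$, where the $z_i$ are independent with standard normal density $\varphi$ on $\mathbb R^n$. Fix $d\in\mathbb R^n$ and substitute

$$
w_i=Az_i+tA^{-1}C^{1/2}d,\qquad A=(I+tC)^{1/2}.
$$

Expanding the square gives

$$
\|w_i\|^2=\|z_i\|^2+t\|\varepsilon_i\|^2+2t\langle\varepsilon_i,d\rangle+t^2d^TM_td .
$$

Summing over $i$ and comparing with (1) and (3), we obtain

$$
e^{\lambda G(d)-\Lambda_\lambda(d)}=\prod_{i=1}^N\frac{\varphi(w_i)\det A}{\varphi(z_i)} .
$$

The factors are independent, and each has expectation $\int\varphi(w)\det A\,dz=\int\varphi(w)\,dw=1$. Hence

$$
\mathbf E\,e^{\lambda G(d)-\Lambda_\lambda(d)}=1. \tag{7}
$$

Put $\rho_\theta=e^{\lambda G(d_\theta)-\Lambda_\lambda(d_\theta)}$. By (7) and Tonelli's theorem, $\mathbf E\,\mathbf E_P\rho_\theta=1$. Markov's inequality gives $\mathbf E_P\rho_\theta\le1/\tau$ with probability at least $1-\tau$.

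On this event, let $Q$ be admissible and $g=dQ/dP$. Admissibility makes $\|d_\theta\|^2$ and $\log g$ integrable under $Q$. By (2) and Jensen's inequality,

$$
\lambda\Delta(Q)-\mathbf E_Q\Lambda_\lambda(d_\theta)-\mathrm{KL}(Q\|P)=\mathbf E_Q\log\frac{\rho_\theta}{g(\theta)}\le\log\mathbf E_P\rho_\theta\le\log\frac1\tau .\qquad\blacksquare
$$

**Proof of Theorem 2.** In both cases $\Lambda_\lambda(d_\theta)\le\mathcal B(\lambda)$ for $P$-almost all $\theta$. In the first case this is (4). In the second it holds because the convex function $\Lambda_\lambda$ attains its maximum over a box at a corner.

Since $Q\ll P$, it follows that $\mathbf E_Q\Lambda_\lambda(d_\theta)\le\mathcal B(\lambda)$. Theorem 1 now gives (5) for $\lambda=N$ and (6) for $\lambda=\sqrt N$.

Finally, apply $x-\log(1+x)\le x^2/2$, valid for $x\ge0$, to the eigenvalues of $tC$. Together with $\|M_t\|\le\|C\|$, this gives

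$$
\Lambda_{\sqrt N}(d)\le\tfrac14\operatorname{tr}(C^2)+\tfrac12\|C\|\,\|d\|^2 .
$$

Every corner of the box has norm $\|\beta\|$, which proves the last claim. $\blacksquare$

## B. Proof of Theorem 3

**Proof.** Both $U$ and $\bar\varepsilon$ are averages of centered i.i.d. terms, so $\mathbf E[U^2+\|\bar\varepsilon\|^2]=V/N$. By Markov's inequality, $U^2+\|\bar\varepsilon\|^2\le V/(N\tau)$ with probability at least $1-\tau$. The first claim follows from (2) and the Cauchy–Schwarz inequality:

$$
\Delta(Q)^2\le\big(U^2+\|\bar\varepsilon\|^2\big)\big(1+\|\mathbf E_Qd_\theta\|^2\big).
$$

For the second claim, fix $Q^\circ\in\mathcal G$. Up to a term that does not depend on $\theta$, the empirical risk equals $\frac12\|d_\theta+\bar\varepsilon\|^2+c(\theta)$. Jensen's inequality, the optimality of $Q_\lambda$ and $\lambda\ge1$ therefore give

$$
\|\mathbf E_{Q_\lambda}d_\theta+\bar\varepsilon\|^2\le\mathbf E_{Q^\circ}\|d_\theta+\bar\varepsilon\|^2+2\big(\mathbf E_{Q^\circ}c-\inf c\big)+2\,\mathrm{KL}(Q^\circ\|P).
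$$

On the event above, $\|\bar\varepsilon\|^2\le V/\tau$. So $\|\mathbf E_{Q_\lambda}d_\theta\|$ is bounded there independently of $N$ and $\lambda$, and the first claim applies. $\blacksquare$

## C. Proof of Proposition 4

**Proof.** By (2), $\Delta(P)=G(bv)$. Put

$$
X=\lambda G(bv)-r-\frac{\lambda^2}{2N}\gamma b^2 .
$$

By continuity there is an $\alpha\in(0,1)$ with $\alpha\,v^TM_{\alpha t}v>\gamma$. Identity (7) at temperature $\alpha\lambda$ gives

$$
\log\mathbf E\,e^{\alpha X}=\Lambda_{\alpha\lambda}(0)-\alpha r+\frac{\alpha\lambda^2b^2}{2N}\big(\alpha\,v^TM_{\alpha t}v-\gamma\big),
$$

which tends to infinity with $b$.

Suppose the stated inequality held with probability at least $1-\tau$ for every $\tau\in(0,1)$. Then $\Pr(X>x)\le e^{-x}$ for all $x>0$, and so

$$
\mathbf E\,e^{\alpha X}\le1+\int_0^\infty\alpha e^{\alpha x}e^{-x}\,dx=\frac1{1-\alpha}.
$$

This is impossible for large $b$. $\blacksquare$
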